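# The Price of Generalizing Behavior: Unbiased Reward Priors Reduce Inverse Reinforcement Learning to Cloning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much prior bias Inverse Reinforcement Learning (IRL) needs in order to generalize to new dynamics better than copying the expert. Lazzati and Metelli call a reward prior *unbiased* in an environment if it makes all policies equally likely there. We prove that a prior that is unbiased in every environment reduces IRL to *behavioral cloning*: exactly for maximum causal entropy and Boltzmann experts, and up to two states for optimal experts. We then determine the price of doing better. With $S$ states and $A$ actions, a prior under which cloning errs in $k$ states must, in some environment, overweight a policy by $k-O(\log S)$ bits. It must also lose $\Omega(k^2/S)-O(\log S)$ bits of collision entropy. These bounds hold for *every* prior and all three models of behavior. For optimal experts we match both, up to $O(\log SA)$ and a constant factor in the second, with priors under which IRL transfers *perfectly*. For such experts, the obstruction persists in arbitrarily small neighborhoods of the source environment.

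## 1 Introduction

The simplest way to imitate an expert is Behavioral Cloning (BC) [3], which repeats the expert's action in each state. When the dynamics change, those actions may become wrong. Inverse Reinforcement Learning (IRL) [2] instead infers the expert's reward and plans with it in the new environment. Its main promise is that rewards transfer where policies do not [2, 6].

However, many rewards explain the same demonstrations, and they disagree in new environments [7, 8]. The ambiguity can be removed with demonstrations from several environments [7, 9, 10, 11] or with structural assumptions [6, 12]. When neither is available, "on-average" methods place a prior on rewards and plan with the posterior mean, or *centroid* [1, 5]. Everything then rests on the prior.

Lazzati and Metelli [1] proposed a principle for choosing it: a learner without domain knowledge should favor no policy. They showed that the uniform prior on the hypercube violates this principle. They then built priors that satisfy it in the source environment and computed their centroids in closed form. They also observed that these centroids essentially replay the expert's actions, and that their prior for optimal experts can be biased in other environments. This raises a basic question. *Can an uninformative prior make IRL generalize better than cloning? If not, how much bias does it take?*

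In this paper we answer both parts. Our main lower bounds assume nothing about the prior, so they also cover priors supported on linear, state-only or neural reward classes.

**Contributions.**

- We prove that unbiasedness in all environments forces cloning. For stochastic experts, it forces exactly the centroids of [1] (Section 4.1).
- We determine the bias needed to improve on cloning in $k$ states. Up to logarithmic terms, it is $k$ bits of maximal overweight or, for optimal experts, $\Theta(k^2/S)$ bits of collision entropy (Section 4.2).
- For optimal experts, we extend the rigidity theorem and the linear price to small changes of the dynamics (Section 5.1).
- We show that unbiasedness in two environments excludes no reward, while unbiasedness in three can exclude an open set of rewards (Section 5.2).

Appendix A covers further related work. Appendices B–F contain the proofs.

## 2 Preliminaries

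**Notation.** We write $\log$ for the base-2 logarithm, $\mathrm{TV}$ for total variation distance and $e_x$ for a standard basis vector. The *first maximizer* of a vector is its maximizer of smallest index.

**Markov Decision Processes (MDPs).** We fix a set $\mathcal S$ of $S\ge4$ states and a set $\mathcal A=\{1,\dots,A\}$ of $A\ge 2$ actions. An *environment* $M=(p,\gamma)$ consists of a transition model and a discount factor. Its *rows* are the vectors $K(s,a):=\gamma p(\cdot|s,a)\in\mathbb R^S$. Except in Section 5.1, all environments share one arbitrary discount $\gamma\in(0,1)$. A reward is a vector $r\in\mathbb R^{SA}$, and $V^\pi_{M,r}$ is the value function of a policy $\pi$ [17]. A state is *absorbing* if all its actions lead back to it. We compare policies by
$$d(\pi,\pi'):=\sum_{s}\mathrm{TV}\big(\pi(\cdot|s),\pi'(\cdot|s)\big).$$
For deterministic policies, this counts the states where they differ.

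**Models of behavior.** We consider the optimal (OPT) [2], maximum causal entropy (MCE) [4] and Boltzmann (BIRL) [5] models. Each is given by an aggregator $\Psi$ and a choice rule $\chi$ on $\mathbb R^A$, with fixed $\lambda,\beta>0$:

| Model | $\Psi(q)$ | $\chi(q)$ |
|---|---|---|
| OPT | $\max_a q_a$ | first maximizer of $q$ |
| MCE | $\lambda\ln\sum_a e^{q_a/\lambda}$ | $\propto e^{q_a/\lambda}$ |
| BIRL | $\max_a q_a$ | $\propto e^{q_a/\beta}$ |

The expert's policy is $\pi_{M,r}(\cdot|s):=\chi(Q(s,\cdot))$, where $(Q,V)$ is the unique solution of
$$Q(s,a)=r(s,a)+K(s,a)\cdot V,\qquad V(s)=\Psi(Q(s,\cdot)).\tag{1}$$
The *myopic* policy $g_r(\cdot|s):=\chi(r(s,\cdot))$ ignores the dynamics.

**On-average IRL.** A *prior* is any Borel probability measure $\mu$ on $\mathbb R^{SA}$. Given a policy $\pi_E$ demonstrated in $M$, the *centroid* is $\mathbb E_\mu[r\mid\pi_{M,r}=\pi_E]$, when it exists. Planning with it minimizes expected suboptimality in any target environment, under any constraint [1, 5].

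## 3 Problem Setting and Existing Results

We first define the two quantities that we trade against each other (Section 3.1), and then recall what is known about them (Section 3.2).

### 3.1 Problem Setting

The learner observes $\pi_E=\pi_{M,r}$ at every state of a source environment $M$ and must act in a target $M'$. As in [1], the prior may depend on the source but is chosen before the target.

**Bias.** Draw $r\sim\mu$ and record one expert action per state. The resulting *profile* $\sigma\in\mathcal A^{\mathcal S}$ has law
$$P_{\mu,M}(\sigma):=\mathbb E_\mu\prod_s\pi_{M,r}(\sigma(s)|s).$$
We call $\mu$ *unbiased in $M$* if this law is uniform. For OPT and priors with a density, this is the definition of [1]. For MCE and BIRL, [1] instead compare the lower-dimensional volumes of the sets of rewards inducing each policy. Our probabilistic condition is mild: it holds whenever the law of $\pi_{M,r}$ is invariant under relabeling the actions of any one state.

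We measure bias in three ways, with suprema over all environments:
$$B_\infty(\mu):=\sup_M\log\max_\sigma A^SP_{\mu,M}(\sigma),\qquad B_2(\mu):=\sup_M\log\Big(A^S\sum_\sigma P_{\mu,M}(\sigma)^2\Big),$$
and $B_{\rm TV}(\mu):=\sup_M\mathrm{TV}(P_{\mu,M},\mathrm{Unif})$. Thus $2^{B_\infty}$ is the largest factor by which a profile is overweighted, and $B_2$ is the largest loss of collision entropy. Each measure vanishes exactly when $\mu$ is unbiased in every environment.

**Gain.** The *transfer gain* of $\mu$ is
$$G_M(\mu):=\mathbb E_\mu\sup_{M'}d(\pi_{M,r},\pi_{M',r}).$$
It counts the decisions that cloning can get wrong. No method, even one that is told $r$, can improve on cloning by more than $G_M(\mu)$ in expected distance to the expert's policy in the target.

### 3.2 Existing Results

Lazzati and Metelli [1] show, on MDPs with at most two states, that the hypercube prior is biased and that their own OPT prior can be biased outside the source. Skalse et al. [8] prove that transfer can fail for some reward consistent with the data. Neither result rules out a better prior, or relates bias to gain.

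Note also that unbiasedness in the source alone cannot select a way to generalize. Consider OPT and any prior with $P_{\mu,M}>0$. Reweighting each $r$ by $1/P_{\mu,M}(\pi_{M,r})$ makes the prior unbiased in $M$ and leaves every centroid unchanged. The principle therefore constrains the learner only when it is imposed beyond the source.

## 4 Our Results

We first treat exactly unbiased priors (Section 4.1) and then arbitrary ones (Section 4.2).

### 4.1 Unbiased Priors Force Cloning

**Theorem 4.1 (MCE and BIRL).** *Let $\mu$ be unbiased in every environment. Then, for $\mu$-almost every $r$, the policy $\pi=\pi_{M,r}$ does not depend on $M$, and there is a constant $c(r)$ such that*
$$r(s,a)=\lambda\ln\pi(a|s)+c(r)\ \ \text{(MCE)},\qquad r(s,a)=\beta\ln\frac{\pi(a|s)}{\max_b\pi(b|s)}+c(r)\ \ \text{(BIRL)}.$$

Up to rescaling, these are the centroids derived in [1] from particular priors. They are thus the only centroids compatible with unbiasedness in all environments. They arise because the prior gives zero mass to experts who react to the dynamics.

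**Theorem 4.2 (OPT).** *Let $\mu$ be unbiased in every environment. Then, for every $M$, almost surely $d(\pi_{M,r},g_r)\le1$. Hence, for any source and target, cloning almost surely errs in at most two states. More generally, for every prior and all $M,M'$,*
$$\mathbb E_\mu\, d(\pi_{M,r},\pi_{M',r})\le 2+8S\sqrt{A^3B_{\rm TV}(\mu)}.$$

The one exceptional state cannot be removed.

**Proposition 4.3 (OPT).** *There is a prior with a density that is unbiased in every environment and for which, for some $M,M'$, $\pi_{M,r}\ne\pi_{M',r}$ with positive probability.*

### 4.2 The Price of Transfer

Our main result bounds the bias of any prior in terms of its gain.

**Theorem 4.4 (Lower bounds).** *For each of the three models, every source $M$ and every prior $\mu$,*
$$B_\infty(\mu)\ge G_M(\mu)-2\log(2S),\qquad B_2(\mu)\ge\frac{G_M(\mu)^2}{4S}-4\log(2S).$$

The gain lets the target depend on the reward and ignores whether the reward can be learned. Even so, the bounds are attained by priors under which the reward is learned exactly.

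**Theorem 4.5 (Matching priors, OPT).** *For every source $M$ and every integer $1\le k\le S-2$, there is a finitely supported prior $\mu$ with the following properties.*

1. *Its rewards have unique and pairwise distinct optimal policies in $M$. The centroid therefore equals the true reward, and planning with it is optimal in every target, under every constraint.*
2. *$G_M(\mu)=k$. In one fixed target, cloning takes a strictly suboptimal action in at least $k/2$ states on average. For suitable sources, it does so in exactly $k$ states.*
3. *$B_\infty(\mu)\le k+\log(34SA)$ and $B_2(\mu)\le 3k^2/S+\log(34SA)$.*

*If property 1 is not required, the terms $\log(34SA)$ can be dropped.*

For optimal experts, the least bias compatible with gain $k$ is therefore
$$B_\infty=k\pm O(\log SA),\qquad B_2=\Theta(k^2/S)\pm O(\log SA).$$
The first formula also holds for MCE and BIRL (Remark E.2). It says that each decision adapted to the new dynamics costs one bit. The second gives a square-root law: $o(\sqrt S)$ decisions can adapt with vanishing collision bias, while bounded collision bias allows only $O(\sqrt{S\log S})$. By either measure, adapting a constant fraction of the decisions costs $\Omega(S)$ bits.

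Counting states does not control value in general, since the one adaptive state could be the initial state. It does when the prior carries no knowledge of labels.

**Corollary 4.6 (OPT).** *Let $\mu$ have a density on $[-1,1]^{SA}$. Suppose that it is invariant under permuting the states and under permuting the actions of any one state. Then, for all $M,M'$ and every initial state $s_0$,*
$$\mathbb E_\mu\Big[\max_\pi V^{\pi}_{M',r}(s_0)-V^{\pi_{M,r}}_{M',r}(s_0)\Big]\le\frac{2\,\big(B_\infty(\mu)+2\log(2S)\big)}{(1-\gamma)^2\,S}.$$

For fixed $\gamma$, if such priors have $o(S)$ bits of bias, then cloning is asymptotically optimal in every target, however different from the source.

## 5 Unbiasedness in Fewer Environments

Requiring unbiasedness in all environments may seem too demanding. We now weaken the requirement in two ways.

### 5.1 Small Changes of the Dynamics

In sim-to-real problems the target is close to the source. Let $\mathcal B(M,\epsilon)$ be the set of environments, of any discount, with $\max_{s,a}\|K'(s,a)-K(s,a)\|_1\le\epsilon$. Let $B_\infty^\epsilon$ denote $B_\infty$ with its supremum restricted to this set.

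**Theorem 5.1 (OPT).** *Let $M$ be any source, $0<\epsilon\le(1-\gamma)/2$ and $\delta:=\epsilon(1-\gamma)^2/9$. Every prior satisfies*
$$B_\infty^\epsilon(\mu)\ge\mathbb E_\mu\sup_{M'\in\mathcal B(M,\delta)}d(\pi_{M,r},\pi_{M',r})-2\log S.$$
*If $\mu$ is unbiased throughout $\mathcal B(M,\epsilon)$, then almost surely $\pi_{M',r}$ takes at most two values on $\mathcal B(M,\delta)$, and these differ in one state.*

To reach targets farther than $\delta$, apply the theorem along the segment from $M$ to $M'$. If $\mu$ is unbiased on $\mathcal B(M,2\epsilon)$, then in each target of discount $\gamma$ in $\mathcal B(M,\epsilon)$, cloning almost surely errs in at most $\lceil9/(1-\gamma)^2\rceil$ states, whatever $S$ is. The proof also shows that the OPT prior of [1] has $\Omega(S)$ bits of bias in any fixed neighborhood of its own source (Remark F.1).

### 5.2 Two and Three Environments

**Theorem 5.2.** *The following hold for each of the three models.*

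1. *For all $M,M'$ and every prior $\mu_0$, there are $c>0$ and a prior $\mu\ge c\mu_0$ that is unbiased in both $M$ and $M'$.*
2. *If $A\ge3$, there are three environments and a nonempty open set of rewards to which every prior unbiased in all three gives zero mass.*

A prior tailored to a known target can even achieve a large gain while being unbiased in both environments. Take OPT and $A=2$. Let $v$ be absorbing, with rewards $0$ and $-1$ in random order. In each other state, the two actions are "stay" and "move to $v$", and both pay the same independent random sign. Let $M'$ swap the two actions. This prior is unbiased in $M$ and $M'$, the demonstration reveals the reward, and cloning errs in $S-1$ states. By Theorem 4.4, it has at least $S-O(\log S)$ bits of bias in some third environment.

## 6 Conclusion

We showed that IRL can improve on cloning under new dynamics only to the extent that its prior favors some behaviors over others, and we determined the exchange rate. The replaying behavior observed in [1] cannot be fixed by a less biased prior.

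**Limitations and future directions.** We did not determine the price in Shannon entropy. The matching bound for $B_2$ and Theorem 5.1 are proved only for optimal experts. The priors of Theorem 4.5 come from a random construction with exponentially large support, and efficient versions would be of interest. Finally, the gain compares IRL with cloning of a fully observed policy in unconstrained targets.

## A Additional Related Work

Turner et al. [13] show that symmetries of an environment make some behaviors more likely to be optimal. Harwood et al. [14] fix a state-only reward and show that the optimal policy is uniform when the *dynamics* are uniformly random. An appendix of [1] contains a similar averaged statement. We instead ask for uniformity in each environment. The no-free-lunch theorem of [15] concerns an unknown model of behavior, whereas ours is known.

Our proofs borrow several ideas. Lemma C.1 resembles the Block–Marschak inequalities of random utility theory [19]. The lower bounds on $B_\infty$ estimate a Shtarkov sum [20]. Lemma E.1 combines the unique sink property of policy grids [21] with the collision argument of min-wise hashing [22]. Theorem 4.5 uses random coding with expurgation, and its square-root law parallels that of covert communication [23].

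## B Additional Notation and Basic Facts

In all three models, $\Psi$ is monotone, $\Psi(q+c\mathbf 1)=\Psi(q)+c$, and $\chi(q+c\mathbf 1)=\chi(q)$. We use four standard facts.

**Shaping** [7, 16]. With $D:=Q-V$, Eq. (1) reads
$$r(s,a)=D(s,a)+V(s)-K(s,a)\cdot V,\qquad\Psi(D(s,\cdot))=0.\tag{2}$$
Conversely, if any pair $(D,V)$ satisfies (2), then $V$ solves (1) and $\pi_{M,r}(\cdot|s)=\chi(D(s,\cdot))$.

**Range of values.** Let $h_r(s):=\Psi(r(s,\cdot))$. Evaluating (1) at a maximizer and a minimizer of $V$ gives
$$\min h_r\le(1-\gamma)V(s)\le\max h_r.\tag{3}$$
If $s$ is absorbing, then $(1-\gamma)V(s)=h_r(s)$.

**Random utilities** [18]. The distribution $\chi(q)$ is the law of the first maximizer of $q+\xi$. Here $\xi=0$ for OPT. For MCE and BIRL, $\xi$ has independent Gumbel entries of scale $\lambda$ and $\beta$, respectively.

**Policy improvement** [17]. For OPT, we identify profiles with deterministic policies. For $a\neq\sigma(s)$, the *advantage* of $(s,a)$ over $\sigma$ is $r(s,a)+K(s,a)\cdot V^\sigma-V^\sigma(s)$. We say that $(s,a)$ *beats* $\sigma$ if its advantage is positive, or is zero and $a<\sigma(s)$. Then $\pi_{M,r}=\sigma$ if and only if no pair beats $\sigma$. The advantage is a nonzero linear function of $r$, since $r(s,a)$ has coefficient one.

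## C Proofs of Theorems 4.1 and 4.2

### C.1 Stochastic Experts

**Proof of Theorem 4.1.** Fix distinct states $u,v,i,j$. For $x,y\in\{0,1\}$, define $M^{xy}$ as follows. States $u$ and $v$ are absorbing. Every other pair leads to $v$, except that $(i,1)$ leads to $u$ if $x=1$, and $(j,1)$ leads to $u$ if $y=1$.

At state $i$, the policy is the softmax of $r(i,\cdot)$ with a bonus $x\gamma(h_r(u)-h_r(v))/(1-\gamma)$ on action 1. Let $\phi_x(r)$ be the probability of that action, and define $\psi_y(r)$ likewise at $j$. Unbiasedness gives $\mathbb E[\phi_x\psi_y]=A^{-2}$ for all $x,y$. Hence
$$\mathbb E\big[(\phi_1-\phi_0)(\psi_1-\psi_0)\big]=0.$$
Both factors have the same sign as $h_r(u)-h_r(v)$, so $h_r(u)=h_r(v)$ almost surely.

Since $u,v$ were arbitrary, $h_r$ is almost surely a constant $c(r)$. By (3), $V$ is then constant in every environment, so $\pi_{M,r}=g_r$. Solving $g_r(\cdot|s)=\chi(r(s,\cdot))$ and $\Psi(r(s,\cdot))=c(r)$ for $r$ gives the two formulas. ∎

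### C.2 Optimal Experts

The key observation is that changing rows that $\sigma$ does not play leaves $V^\sigma$ unchanged.

**Lemma C.1 (OPT).** *Let $(i,a)\ne(j,b)$ and $\Delta\in\mathbb R^S$. For $x,y\in\{0,1\}$, let $M^{xy}$ be an environment obtained from $M^{00}$ by adding $x\Delta$ to row $(i,a)$ and $y\Delta$ to row $(j,b)$. Write $\pi^{xy}$ and $P^{xy}$ for the corresponding policies and profile laws, and let $E:=\{\sigma:\sigma(i)\ne a,\ \sigma(j)\ne b\}$. Then*
$$\mu\big(\pi^{00}\in E,\ \pi^{10}\ne\pi^{00},\ \pi^{01}\ne\pi^{00}\big)\le P^{00}(E)-P^{10}(E)-P^{01}(E)+P^{11}(E).$$

*Proof.* Fix $r$ and $\sigma\in E$. The vector $V^\sigma$ is the same in all four environments. Hence $\mathbb 1\{\pi^{xy}=\sigma\}=I\,I_xJ_y$. Here $I_x$ indicates that $(i,a)$ does not beat $\sigma$, $J_y$ that $(j,b)$ does not, and $I$ that no other pair does.

If $\Delta\cdot V^\sigma\ge0$, then $I_1\le I_0$ and $J_1\le J_0$. Otherwise both inequalities are reversed. In either case,
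$$\sum_{x,y}(-1)^{x+y}\,\mathbb 1\{\pi^{xy}=\sigma\}=I\,(I_0-I_1)(J_0-J_1)\ge0.$$
This expression equals one if $\pi^{00}=\sigma$ and $\pi^{10},\pi^{01}\ne\sigma$. Sum over $\sigma\in E$ and integrate. ∎

**Proof of Theorem 4.2.** Fix $M$ and states $i\ne j$. Suppose that $\sigma:=\pi_{M,r}$ differs from $g_r$ at both, and put $a:=g_r(i)$ and $b:=g_r(j)$. Choose two rows:

- $k_-$ is whichever of $K(i,a)$ and $K(j,b)$ has the smaller inner product with $V^\sigma$;
- $k_+$ is whichever of $K(i,\sigma(i))$ and $K(j,\sigma(j))$ has the larger one.

Let $M^{00}$ be $M$ with rows $(i,a)$ and $(j,b)$ both replaced by $k_-$, and let $\Delta:=k_+-k_-$.

No advantage over $\sigma$ increases from $M$ to $M^{00}$, so $\pi^{00}=\sigma\in E$. In $M^{10}$, the advantage of $(i,a)$ is
$$\big[r(i,a)-r(i,\sigma(i))\big]+\big[(k_+-K(i,\sigma(i)))\cdot V^\sigma\big].$$
Both brackets are nonnegative. If the first vanishes, then $a<\sigma(i)$, because $a$ is the first maximizer of $r(i,\cdot)$. Thus $(i,a)$ beats $\sigma$ and $\pi^{10}\ne\sigma$. Likewise $\pi^{01}\ne\sigma$.

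So $r$ belongs to the event of Lemma C.1 for one of at most $4A^3$ tuples $(a,b,k_-,k_+)$. Each such event has probability at most $4B_{\rm TV}$. Summing over $i\neq j$, the variable $X:=d(\pi_{M,r},g_r)$ satisfies
$$\mathbb E[X(X-1)]\le16A^3S^2B_{\rm TV}.$$
If $B_{\rm TV}=0$, then $X\le1$ almost surely. In general, $\max(X-1,0)^2\le X(X-1)$ gives $\mathbb EX\le1+4S\sqrt{A^3B_{\rm TV}}$. Apply this to $M$ and $M'$ and use the triangle inequality. ∎

## D Proofs of Theorem 4.4 and Corollary 4.6

### D.1 Contenders and Test Environments

Fix $r$ and let $\tau:=\gamma(\max h_r-\min h_r)/(1-\gamma)$. By (3), in every environment, $Q(s,\cdot)$ equals $r(s,\cdot)+w$ up to a constant, for some $w\in[0,\tau]^A$. Given the noise $\xi$, define the set of *contenders*
$$C_s:=\{a:\ a\text{ is the first maximizer of }r(s,\cdot)+\xi+\tau e_a\}.$$
If $a$ is the first maximizer of $r(s,\cdot)+\xi+w$, it remains so when $w_a$ is raised to $\tau$ and the other entries of $w$ are lowered to zero. Hence the action chosen in any environment is a contender.

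Let
$$f_s(r):=\Pr_\xi(|C_s|\ge2),\qquad f:=\sum_sf_s,\qquad\kappa:=\mathbb E_\mu f.$$
Using the same noise in two environments shows that $d(\pi_{M,r},\pi_{M',r})\le f(r)$. Thus $G_M(\mu)\le\kappa\le S$, and it suffices to prove Theorem 4.4 with $\kappa$ in place of $G_M(\mu)$.

Partition the rewards into at most $S^2$ measurable classes $R_{uv}$, with $u\ne v$, such that $u$ maximizes and $v$ minimizes $h_r$ on $R_{uv}$. Fix one class and let $\mathcal O:=\mathcal S\setminus\{u,v\}$. For $z\in\{\pm1\}^{\mathcal O\times\mathcal A}$, the *test environment* $M_z$ makes $u$ and $v$ absorbing. It sends $(s,a)$ to $u$ if $z(s,a)=1$, and to $v$ otherwise.

For $r\in R_{uv}$, the bonus at $s\in\mathcal O$ is exactly $w_a=\tau\mathbb 1\{z(s,a)=1\}$. The policy at $u$ and $v$ does not depend on $z$.

### D.2 Proof of Theorem 4.4

**Maximal overweight.** For a profile $\sigma$, let $z_\sigma(s,a)=1$ exactly when $a=\sigma(s)$. For $r\in R_{uv}$, action $\sigma(s)$ is chosen at $s\in\mathcal O$ in $M_{z_\sigma}$ exactly when it is a contender. Therefore
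$$2^{B_\infty}\ge\sum_\sigma P_{\mu,M_{z_\sigma}}(\sigma)\overset{(a)}{\ge}\mathbb E_\mu\Big[\mathbb 1_{R_{uv}}\prod_{s\in\mathcal O}\mathbb E_\xi|C_s|\Big]\overset{(b)}{\ge}\mathbb E_\mu\big[\mathbb 1_{R_{uv}}2^{f-2}\big].$$
Step (a) restricts to $R_{uv}$ and factors the sum over states, with $u$ and $v$ contributing a factor of one. Step (b) uses $\mathbb E_\xi|C_s|\ge1+f_s\ge2^{f_s}$. Summing over classes and applying Jensen's inequality gives $S^22^{B_\infty}\ge2^{\kappa-2}$, that is,
$$\kappa\le B_\infty+2\log(2S).\tag{4}$$

**Collision entropy.** Now let $z$ have independent uniform signs. We claim that, for $r\in R_{uv}$ and $s\in\mathcal O$, the action $a$ chosen in $M_z$ satisfies
$$\mathbb E_{z,\xi}\,z(s,a)\ge f_s/2.\tag{5}$$
To see this, fix $\xi$ and let $a_0\in C_s$ be the first maximizer of $r(s,\cdot)+\xi$. If some contender has sign $+1$, it is preferred to every action of sign $-1$, so the chosen action has sign $+1$. This happens with probability at least $1/2$, because of $a_0$, and at least $3/4$ if $|C_s|\ge2$. Averaging over $\xi$ proves (5).

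For $t\in[0,1]$, let $H_z(\sigma):=\prod_{s\in\mathcal O}(1+tz(s,\sigma(s)))\ge0$. Then
$$\mathbb E_\mu\big[\mathbb 1_{R_{uv}}(1+t/2)^{f-2}\big]\overset{(c)}{\le}\mathbb E_z\sum_\sigma P_{\mu,M_z}(\sigma)H_z(\sigma)\overset{(d)}{\le}2^{B_2/2}(1+t^2)^{S/2}.$$
Step (c) uses independence across states given $r$, Eq. (5), and $1+tf_s/2\ge(1+t/2)^{f_s}$. Step (d) is the Cauchy–Schwarz inequality, with $\mathbb E_zH_z(\sigma)^2=(1+t^2)^{S-2}$.

Sum over classes, apply Jensen's inequality and take logarithms. Since $2\ln(1+t/2)\ge t-t^2/4$ and $\kappa\le S$,
$$B_2\ln2\ \ge\ 2\kappa\ln(1+t/2)-St^2-4\ln(2S)\ \ge\ \kappa t-\tfrac54St^2-4\ln(2S).$$
At $t=2\kappa/(5S)$, the right side is $\kappa^2/(5S)-4\ln(2S)$. The claim follows from $5\ln2<4$. ∎

### D.3 Proof of Corollary 4.6

Let $F:=\{s:|C_s|\ge2\}$. Since $\mu$ has a density, almost surely no state has tied rewards, and $F$ is the set of states whose two largest rewards differ by less than $\tau$.

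Permutations of actions preserve $F$ and act transitively on the possible values of $g_r$. Hence $g_r$ is independent of $F$. Invariance under permutations of states gives $\Pr(s\in F)=\kappa/S$ for every $s$.

Both $\pi_{M,r}$ and $\pi_{M',r}$ agree with $g_r$ outside $F$. Let $(s_t)$ be a trajectory of $g_r$ in $M'$, and let $T$ be the time of its first visit to $F$. Up to time $T$, both policies generate this trajectory. The expected difference of their values is therefore at most
$$\frac{2\,\mathbb E\gamma^T}{1-\gamma}\le\frac2{1-\gamma}\sum_{t\ge0}\gamma^t\Pr(s_t\in F)=\frac{2\kappa}{(1-\gamma)^2S},$$
where the equality holds because $(s_t)$ is independent of $F$. Conclude with (4). ∎

## E Proofs of Theorem 4.5 and Proposition 4.3

### E.1 Random Faces

A *face* $\Phi=(\Phi_s)_s$ assigns a nonempty set of actions to each state. We write $\sigma\in\Phi$ if $\sigma(s)\in\Phi_s$ for all $s$. Given a base reward $r_0\in[-1,1]^{SA}$, set
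$$r_\Phi(s,a):=r_0(s,a)-\frac3{1-\gamma}\mathbb 1\{a\notin\Phi_s\}.$$
Under $r_\Phi$, policies in $\Phi$ have values at least $-1/(1-\gamma)$. Pairs outside $\Phi$ have $Q$-values at most $-2/(1-\gamma)$ under any policy. Hence, in any environment $M'$,
$$\pi_{M',r_\Phi}=\sigma\iff\sigma\in\Phi\text{ and no pair of }\Phi\text{ beats }\sigma\text{ under }r_0.\tag{6}$$
We call this policy the *sink* of $\Phi$ in $M'$.

Fix two states $u,v$. A *random $k$-face* is drawn as follows. Choose a uniform $k$-subset $F$ of the other $S-2$ states. Then, independently across states, let $\Phi_s$ be a uniform pair of actions if $s\in F$, and a uniform single action otherwise. Let $\bar\mu$ be the law of $r_\Phi$.

**Lemma E.1.** *Let $\Gamma:=\min\{2^k,e^{k^2/(S-2)}\}$. For every $r_0$ and $M'$, the law $\bar P:=P_{\bar\mu,M'}$ satisfies*
$$\max_\sigma\bar P(\sigma)\le2^kA^{-S},\qquad\sum_\sigma\bar P(\sigma)^2\le\Gamma A^{-S}.$$

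*Proof.* The first bound follows from $\Pr(\sigma\in\Phi)=2^kA^{-S}$.

The sum of squares is the probability that two independent random faces $\Phi,\Phi'$ have the same sink. Let $U_s:=\Phi_s\cup\Phi'_s$. By (6), the sinks coincide exactly when the sink of $U$ lies in both faces.

Condition on $F,F'$ and $U$, which fixes the sink of $U$. The pairs $(\Phi_s,\Phi'_s)$ are then independent across states, and the law of each is invariant under permutations of $U_s$. Averaging over $U$ gives
$$\Pr(\text{same sink}\mid F,F')=\prod_s\mathbb E\Big[\frac{|\Phi_s\cap\Phi'_s|}{|\Phi_s\cup\Phi'_s|}\ \Big|\ F,F'\Big].$$
Notably, the right side does not depend on the environment.

If one set is a singleton and the other has size $\ell$, the factor is $(\ell/A)(1/\ell)=1/A$. If both are pairs, it is at most $\mathbb E|\Phi_s\cap\Phi'_s|/2=2/A$. Thus $A^S\sum_\sigma\bar P(\sigma)^2\le\mathbb E\,2^{|F\cap F'|}\le2^k$. Finally, with $n=S-2$,
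$$\mathbb E\,2^{|F\cap F'|}=\sum_{J}\Pr(J\subseteq F)^2\le\sum_J(k/n)^{2|J|}=(1+k^2/n^2)^n\le e^{k^2/n},$$
where $J$ ranges over the subsets of $\mathcal S\setminus\{u,v\}$. ∎

### E.2 Proof of Theorem 4.5

**The base reward.** A *ranking environment* makes $u$ and $v$ absorbing and ranks the actions of each other state from $0$ to $A-1$. The action of rank $\ell$ leads to $u$ with probability $\ell/(A-1)$, and to $v$ otherwise.

Suppose that $r_0(s,a)=\frac12\mathbb 1\{s=u\}$. Then at each $s\ne u,v$, the highest-ranked action of $\Phi_s$ is the only optimal action for $r_\Phi$. There are finitely many faces and rankings, so this remains true for all $r_0$ in an open set $\mathcal N\subseteq[-1,1]^{SA}$.

Choose $r_0\in\mathcal N$ such that no advantage over any deterministic policy vanishes in the source $M$. This excludes only finitely many hyperplanes. Every $r_\Phi$ then has a unique optimal policy in $M$.

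**The gain.** Property 2 holds for any prior supported on the rewards $r_\Phi$ of these $k$-faces. Indeed, two sinks of a face differ in at most $k$ states, and a suitable ranking changes all $k$ of them. A uniformly random ranking changes each with probability $1/2$, so some fixed ranking changes at least $k/2$ on average. If $M$ is itself a ranking environment, the reversed ranking changes all $k$.

Since $\log\Gamma\le3k^2/S$ for $S\ge4$, Lemma E.1 shows that $\bar\mu$ proves the last sentence of the theorem.

**Making the reward identifiable.** Draw $N:=\lceil A^S/(4\Gamma)\rceil$ independent random $k$-faces. We need two properties of this sample.

First, by Lemma E.1, each sampled face shares its sink in $M$ with another one with probability at most $(N-1)\Gamma A^{-S}\le1/4$. By Markov's inequality, with probability at least $1/2$, at least $N/2$ of the faces have unshared sinks.

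Second, for a profile $\sigma$ and a set $Z$ of pairs not played by $\sigma$, consider the event that $\sigma\in\Phi$ and $\Phi$ contains no pair of $Z$. There are at most $3^{SA}$ such events. Let $q$ be the probability of one of them, and $X$ the number of sampled faces that satisfy it. Since $\mathbb E\,2^X\le e^{Nq}$,
$$\Pr(X\ge2Nq+2SA)\le e^{Nq}\,4^{-Nq}\,4^{-SA}\le4^{-SA}.$$
So, except with probability $(3/4)^{SA}<1/2$, all these events satisfy $X\le2Nq+2SA$.

Fix a sample with both properties. Let $\mu$ be uniform on the rewards $r_\Phi$ of the faces with unshared sinks. Property 1 holds by construction.

**The bias.** By (6), in *every* environment $M'$, having sink $\sigma$ is one of the events above. Hence $P:=P_{\mu,M'}$ satisfies
$$P(\sigma)\le\frac{2N\bar P(\sigma)+2SA}{N/2}\le4\bar P(\sigma)+16SA\,\Gamma A^{-S}.\tag{7}$$
As $SA\ge8$, this gives $A^SP(\sigma)\le17SA\,2^k$.

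Next let $Y:=A^S\sum_\sigma P(\sigma)^2$. Multiply (7) by $A^SP(\sigma)$, sum over $\sigma$ and apply the Cauchy–Schwarz inequality:
$$Y\le4\sqrt{Y\Gamma}+16SA\,\Gamma\le Y/2+8\Gamma+16SA\,\Gamma.$$
Thus $Y\le34SA\,\Gamma$, which proves property 3. ∎

**Remark E.2 (MCE and BIRL).** Multiply these rewards by $L\to\infty$. By (3), the probability of an action outside $\Phi$ tends to zero uniformly over environments. So $P(\sigma)$ is at most $o(1)$ plus the fraction of retained faces containing $\sigma$. Taking $Z=\emptyset$ above bounds this fraction by $17SA\,2^kA^{-S}$. In the source and in the ranking environments, the policies converge to the unique optimal ones. For large $L$, the reward is therefore identifiable, the gain is $k\pm o(1)$, and $B_\infty\le k+\log(34SA)$.

### E.3 Proof of Proposition 4.3

Let $\Phi$ be a random $1$-face, and let $r_0$ be independent of it and uniform on $[-1,1]^{SA}$. The law of $r_\Phi$ has a density.

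Fix an environment and condition on $\Phi$, which contains two policies. By (6), the sink is almost surely determined by the sign of a nonzero linear function of $r_0$. By symmetry, each of the two policies has probability $1/2$. Thus $P(\sigma)=\frac12\Pr(\sigma\in\Phi)=A^{-S}$.

The event $r_0\in\mathcal N$ has positive probability. On it, a ranking environment and its reverse have different sinks. ∎

## F Proofs for Section 5

### F.1 Proof of Theorem 5.1

Fix $r$. Let $Q,V$ and $D=Q-V$ refer to $M$, and let $\omega:=\max V-\min V$. Partition the rewards into at most $S^2$ classes according to a maximizer $u$ and a minimizer $v$ of $V$. Adding a constant to $r$ changes no policy in any environment, so we may compute as if $V(u)=\omega/2=-V(v)$.

**Near-optimal actions.** If $\omega=0$, then $V=0$ solves (1) in every environment, and the policy never changes. In this case let $N_s:=\{\pi_{M,r}(s)\}$. Otherwise, let
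$$N_s:=\{a:D(s,a)\ge-\eta\},\qquad\eta:=\frac{2\delta\omega}{1-\gamma}.$$
Any $M'\in\mathcal B(M,\delta)$ has discount $\gamma'\le\gamma+\epsilon$. From $Q'-Q=K'(V'-V)+(K'-K)V$ we get
$$\|Q'-Q\|_\infty\le\frac{\delta\omega/2}{1-\gamma'}\le\frac\eta2.$$
Therefore $\pi_{M',r}(s)\in N_s$ for all $s$.

**Making them optimal.** Define $M^{\sigma,u,v}\in\mathcal B(M,\epsilon)$ by adding $\epsilon(e_u+e_v)/2$ to each row played by $\sigma$, and $\epsilon e_v$ to every other row. Its discount is $\gamma+\epsilon$. We claim that, for $r$ in the class $(u,v)$,
$$\sigma\in\textstyle\prod_sN_s\ \Longrightarrow\ \pi_{M^{\sigma,u,v},r}=\sigma.\tag{8}$$
This is clear if $\omega=0$, so let $\omega>0$. Write $\tilde K$ for the new rows and $W:=V^\sigma_{M^{\sigma,u,v},r}-V$. Then $W(s)=D(s,\sigma(s))+\tilde K(s,\sigma(s))\cdot W$. It follows that
$$-\eta'\le W\le0,\qquad\text{where }\eta':=\frac{\eta}{1-\gamma-\epsilon}\le\frac{4\epsilon\omega}9.$$
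For $a\ne\sigma(s)$, the advantage of $(s,a)$ over $\sigma$ is
$$D(s,a)-\epsilon\omega/2+\tilde K(s,a)\cdot W-W(s)\le-\epsilon\omega/2+\eta'<0.$$
This proves (8).

Suppose in addition that $a\in N_s$ and that row $(s,a)$ receives $\epsilon e_u$ in place of $\epsilon e_v$. Then $W$ is unchanged, and the advantage of $(s,a)$ is at least
$$-\eta+\epsilon\omega/2-(\gamma+\epsilon)\eta'=\epsilon\omega/2-\eta'>0.\tag{9}$$

**The lower bound.** By (8), the probability that $r$ has class $(u,v)$ and $\sigma\in\prod_sN_s$ is at most $2^{B^\epsilon_\infty}A^{-S}$. Summing over $\sigma,u,v$ gives $\mathbb E\prod_s|N_s|\le S^22^{B_\infty^\epsilon}$. By Jensen's inequality,
$$\mathbb E\,|\{s:|N_s|\ge2\}|\le B_\infty^\epsilon+2\log S.\tag{10}$$
Only these states can change action on $\mathcal B(M,\delta)$, so the first claim follows.

**Rigidity.** Let $\mu$ be unbiased on $\mathcal B(M,\epsilon)$, and put $\sigma:=\pi_{M,r}$. Suppose that two distinct pairs $(i,a)$ and $(j,b)$, not played by $\sigma$, have $a\in N_i$ and $b\in N_j$. By (8) and (9), $r$ lies in the event of Lemma C.1 with $M^{00}=M^{\sigma,u,v}$ and $\Delta=\epsilon(e_u-e_v)$. All four environments belong to $\mathcal B(M,\epsilon)$, so this event is null. There are finitely many such events. Hence $\sum_s(|N_s|-1)\le1$ almost surely. ∎

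**Remark F.1.** Consider the OPT prior of [1], with constants $C_1,C_2$. As shown there, given the optimal policy, the entries of $V$ and the unplayed entries of $D$ are independent. The former are uniform on an interval of length at least $C_1$, and the latter on $[-C_2,0]$. So $\omega\ge C_1/2$ with probability at least $1/2$, and the left side of (10) is at least $\frac S2\min\{1,\delta C_1/((1-\gamma)C_2)\}$.

### F.2 Proof of Theorem 5.2

**Two environments.** Let $(D,V)$ and $(D',V')$ be the decompositions (2) of $r$ in $M$ and $M'$. Define $J(r):=D+D'-r$. Then
$$J(r)=D'-(V-KV)=D-(V'-K'V').$$
These are decompositions of $J(r)$ of the form (2): the pair $(D',-V)$ in $M$, and the pair $(D,-V')$ in $M'$. So $J$ exchanges the two behaviors:
$$\pi_{M,J(r)}=\pi_{M',r},\qquad\pi_{M',J(r)}=\pi_{M,r}.$$
Let $\mu_1$ be the average of $\mu_0$ and its image under $J$. It has the same profile law $P$ in $M$ and in $M'$.

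Every policy $\pi$ that the model can produce is induced, in all environments at once, by a single reward. For MCE and BIRL, use the rewards in Theorem 4.1 with $c(r)=0$. For OPT, use $-\mathbb 1\{a\ne\pi(s)\}$.

For $y\in\mathbb Z_A^{\mathcal S}\setminus\{0\}$, draw $r\sim\mu_1$ and shift the actions of $\pi_{M,r}$ cyclically by $y(s)$ in each state $s$. Let $\nu_y$ be the law of the reward just described for the shifted policy. In every environment, its profile law is $P$ shifted by $y$. The average of all shifts of $P$ is uniform. Hence
$$\mu:=A^{-S}\Big(\mu_1+\sum_{y\ne0}\nu_y\Big)$$
is unbiased in $M$ and $M'$, and $\mu\ge A^{-S}\mu_0/2$.

**Three environments.** Split the actions into nonempty classes $\mathcal A_0,\mathcal A_1,\mathcal A_2$, with indices modulo 3. Fix distinct states $i,u,v$, and make every state except $i$ absorbing. In $M_\ell$, an action taken at $i$ leads to $u$ with probability $1/2$, $0$ or $1$, according to whether it lies in $\mathcal A_\ell$, $\mathcal A_{\ell+1}$ or $\mathcal A_{\ell-1}$. Otherwise it leads to $v$. Put
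$$x_\ell:=\max_{a\in\mathcal A_\ell}\big(r(i,a)+\xi_a\big),\qquad\alpha:=\frac{\gamma\,(h_r(u)-h_r(v))}{2(1-\gamma)}.$$

In both $M_\ell$ and $M_{\ell+1}$, class $\ell$ is preferred to class $\ell+1$ when $x_\ell+\alpha>x_{\ell+1}$, and ties are resolved in the same way. These three comparisons define a tournament. Class $\ell$ is chosen in $M_\ell$ exactly when it wins both of its comparisons. A tournament on three vertices has one such winner, unless it is a Condorcet cycle. Therefore
$$\sum_{\ell}P_{\mu,M_\ell}\big(\sigma(i)\in\mathcal A_\ell\big)=1-\Pr(\text{cycle}).$$

If $\mu$ is unbiased in all three environments, the left side is $\sum_\ell|\mathcal A_\ell|/A=1$, so cycles have probability zero. A cycle occurs whenever the $x_\ell$ differ pairwise by less than $|\alpha|$. This has positive probability over $\xi$ for every reward in the open set
$$\{r:\ \max_{a,b}|r(i,a)-r(i,b)|<|\alpha|\}.$$
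That set is therefore $\mu$-null. It is nonempty, as it contains every state-only reward with $r(u)\ne r(v)$. ∎
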